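# A one-pass proof of the 2.619-approximation for the capacitated inventory access point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Capacitated Splittable Inventory Access Point problem (IAP), one customer is supplied over $T$ periods by trips of equal cost and capacity, under monotone holding costs. Marfurt Alarcón and Pedrosa obtained a 2.619-approximation by rounding a linear program. We prove their theorem with no linear program and no optimization subroutine. A threshold rule scans the periods once, using $O(T)$ arithmetic operations, and a count of disjoint time windows gives the same factor and the same trade-off between holding and routing costs. For comparison, we also record that a known reduction to uncapacitated lot-sizing, which needs dynamic programming, gives factor 2.

**Keywords:** Approximation algorithms; Inventory access point; Lot-sizing; Greedy algorithms

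## 1. Introduction

A supplier who visits a customer often pays for many trips, and one who visits rarely pays for storage. The Inventory Access Point problem isolates this trade-off for one depot and one customer. Jiao and Ravi [8] introduced it as a building block for the Star Inventory Routing Problem with Facility Location (SIRPFL), which has many depots and customers.

The published guarantees for the capacitated problem come from LP-rounding [8,10]. This note shows that the guarantee of [10] is already achieved by an old rule of thumb: visit the customer again as soon as the accumulated holding cost exceeds a fixed fraction of the cost of a trip.

### 1.1. Problem definitions

An instance has periods $1,\dots,T$, demands $d_t$, a trip cost $W\ge 0$ and a trip capacity $U>0$. Any number of trips may be made in a period. Each unit of $d_t$ must be delivered in some period $s\le t$, at a holding cost $h_{st}\ge0$. Holding costs are *monotone*: $h_{rt}\ge h_{st}$ whenever $r\le s\le t$. The *routing cost* of a solution is $W$ times its number of trips, and we minimize the sum of routing and holding costs.

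In *Capacitated Splittable IAP*, a demand may be divided among trips and periods. In *Capacitated Unsplittable IAP*, each demand satisfies $d_t\le U$ and must travel in one trip.

We make two harmless normalizations.

- As in [10], all demands are positive. A trip in a period without demand can be postponed or dropped at no extra cost, so such periods can be deleted.
- We have $h_{tt}=0$. Replacing $h_{st}$ by $h_{st}-h_{tt}$ preserves nonnegativity and monotonicity, and lowers the holding cost of every solution by the same constant. Restoring this constant preserves the guarantees below, since their factors are at least 1.

We write $H_{st}=h_{st}d_t$ and $D=\sum_t d_t$.

### 1.2. Related works

Without capacities, IAP is the lot-sizing problem that Wagner and Whitin [13] solved by dynamic programming. For the splittable case, Jiao and Ravi [8] gave a 3-approximation. It solves an LP, assigns each demand a median delivery period, and selects a family of disjoint intervals. Marfurt Alarcón and Pedrosa [10] replaced the median by an $\alpha$-quantile, for $0<\alpha<1$. They obtained factor $1/(1-\alpha)$ on holding cost and $1+1/\alpha$ on routing cost, and hence a 2.619-approximation. Levi, Lodi and Sviridenko [9] gave a 2-approximation for the related multi-item problem with uniform hard capacities, using an LP with flow-cover inequalities.

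Our ingredients are classical. The threshold rule is the part-period rule of DeMatteis [4] with a rescaled threshold. Worst-case analyses of such rules for uncapacitated lot-sizing go back to Axsäter [1] and to Bitran, Magnanti and Yanasse [2]; see also [12]. Charging disjoint time windows to the optimum is standard for rules of this kind, as in the work of Dooly, Goldman and Scott [5] on TCP acknowledgment.

We handle capacities with the inequality $\lceil z\rceil\le z+1$, which is also used in [8,10]. It underlies the reduction from soft-capacitated to uncapacitated facility location of Jain et al. [7]. Similar reductions for lot-sizing with truckload costs appear in [6,11].

### 1.3. Our results

We show that the part-period rule, with a suitable threshold, is a 2.619-approximation for Capacitated Splittable IAP as defined in Section 1.1. We also recover the full trade-off of [10], including its validity against the LP relaxation. The contribution is the proof, which consists of two short lemmas and uses no outside result. We claim no new factor for the splittable problem.

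**Table 1.** Arguments for Capacitated Splittable IAP.

| Argument | Factor | Problem solved to optimality along the way |
|---|---|---|
| Jiao and Ravi [8] | 3 | LP with $\Theta(T^2)$ variables |
| Marfurt Alarcón and Pedrosa [10] | 2.619 | The same LP |
| Reduction in the style of [6,7,11] (Section 2) | 2 | Uncapacitated lot-sizing |
| This note (Section 3) | 2.619 | None |

Section 2 reviews the reduction, which is the shortest route we know from existing techniques. Section 3 gives the one-pass proof, which does not depend on Section 2, and then discusses related problems.

## 2. The 2-approximation by reduction to lot-sizing

We have not seen the following argument stated for IAP, but it is a direct transfer of the idea in [6,7,11].

For a set $S$ of visit periods containing 1, deliver each demand at the last visit not after it, and let $h(S)$ be the resulting holding cost. Choose $S$ to minimize $W|S|+h(S)$. This is the Wagner–Whitin problem: find a shortest path from $1$ to $T+1$, where the arc $(s,t)$, for $s<t$, has length $W+\sum_{u=s}^{t-1}H_{su}$. A visit with load $L$ needs at most $1+L/U$ trips, so the total cost is at most $W|S|+h(S)+WD/U$.

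Now take any solution, with routing cost $R$, holding cost $H$ and visit set $S^*$. Then $W|S^*|\le R$ and $WD/U\le R$, while $h(S^*)\le H$ by monotonicity. Our cost is therefore at most $2R+H$.

This factor is better than 2.619, but it relies on an exact solution of the uncapacitated problem. The theorem of [10] needs no such step, as we show next.

## 3. A one-pass 2.619-approximation

Fix a parameter $\theta>0$.

**Algorithm 1.** Threshold rule for Capacitated Splittable IAP.

```
1: S ← {1},  s ← 1,  c ← 0
2: for t = 2, …, T do
3:     c ← c + H_st
4:     if c > θW then  S ← S ∪ {t},  s ← t,  c ← 0
5: deliver each demand in the last period of S not after it,
   using as few trips as possible in each period
```

The solution is feasible. Its visit periods, loads and numbers of trips are computed with $O(T)$ arithmetic operations. Let $1=s_1<\dots<s_k$ be the periods in $S$. We first bound the cost in terms of $k$.

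**Lemma 1.** *The solution of Algorithm 1 costs at most $(1+\theta)kW+WD/U$.*

*Proof.* By the test in line 4, the demands served at one visit have total holding cost at most $\theta W$. If they amount to $L$ units, they need $\lceil L/U\rceil\le 1+L/U$ trips. Sum over the $k$ visits, whose loads add up to $D$. □

Both terms are paid for by any competing solution.

**Lemma 2.** *Every feasible solution, with routing cost $R$ and holding cost $H$, satisfies*
$$WD/U\le R\qquad\text{and}\qquad kW\le R+H/\theta .$$

*Proof.* The first inequality holds because each trip carries at most $U$ units.

For the second, consider the $k$ disjoint windows
$$\{1\},\ (s_1,s_2],\ \dots,\ (s_{k-1},s_k].$$
A window in which the solution makes a trip contributes at least $W$ to $R$. The first window is of this kind, since $d_1>0$. If a window $(s_j,s_{j+1}]$ has no trip, all its demands are delivered in period $s_j$ or earlier. By monotonicity and line 4, they contribute to $H$ at least
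$$\sum_{t=s_j+1}^{s_{j+1}}H_{s_jt}>\theta W. \tag{1}$$
So each window contributes at least $W$ to $R+H/\theta$. □

**Theorem 1.** *For every $\theta>0$ and every feasible solution with routing cost $R$ and holding cost $H$, the solution of Algorithm 1 costs at most*
$$(2+\theta)R+(1+1/\theta)H. \tag{2}$$
*In particular, there is a 2.619-approximation algorithm for Capacitated Splittable IAP.*

*Proof.* By Lemmas 1 and 2, the cost is at most $(1+\theta)(R+H/\theta)+R$, which is (2). For $\theta=(\sqrt5-1)/2$, both coefficients equal $(3+\sqrt5)/2<2.619$. The rational value $\theta=0.618$ also keeps both below 2.619. □

Taking $\theta=(1-\alpha)/\alpha$ turns (2) into $(1+\frac1\alpha)R+\frac1{1-\alpha}H$, which is exactly the trade-off of [10].

**Remark.** The bound (2) also holds against the LP relaxation used in [8,10], although Theorem 1 does not need this. There, $x_{st}\ge0$ is the fraction of $d_t$ delivered in period $s\le t$, and $y_s$ is a fractional number of trips. The constraints are
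$$\sum_{s\le t}x_{st}\ge1,\qquad y_s\ge x_{st},\qquad Uy_s\ge\sum_{t\ge s}d_tx_{st},$$
and the costs are $R=W\sum_s y_s$ and $H=\sum_{s\le t}H_{st}x_{st}$.

Summing the capacity constraints gives $WD/U\le R$. Next, let $Y$ be the sum of $y_s$ over a window. If $Y\ge1$, as holds for the first window, the window contributes at least $W$ to $R$. Otherwise, at least a fraction $1-Y$ of each of its demands is delivered before the window. By monotonicity and (1), it then contributes at least $YW+(1-Y)W=W$ to $R+H/\theta$. Thus Lemma 2 holds for fractional solutions, and so does (2).

**Consequences for related problems.** Algorithm 1 never divides a demand between periods, so it adapts to Capacitated Unsplittable IAP. At each visit, load the demands one at a time, and start a new trip when the next demand does not fit. Any two consecutive trips together carry more than $U$ units, so a load $L$ needs at most $1+2L/U$ trips.

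This doubles the last term in Lemma 1, and Lemma 2 is unchanged. The cost is then at most $(3+\theta)R+(1+1/\theta)H$. Taking $\theta=\sqrt2-1$ gives a one-pass algorithm with factor $2+\sqrt2<3.415$, compared with 4.562 in [10]. The same loading applied to the visit set of Section 2 costs at most $3R+H$.

The SIRPFL factors in [10] are obtained by using IAP algorithms as subroutines in the reduction of Byrka and Lewandowski [3]. The one-pass algorithms can serve as those subroutines, since their factors are no larger.
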